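# Online Pricing with Polluted Prices: Minimax Regret under Bounded Hidden Price Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online pricing when each posted price is polluted before it reaches the buyer. The decision maker sees whether a sale occurs, but never the price paid. Valuations are independent and lie in $[1,2]$, with arbitrary distributions. The pollution terms are i.i.d., independent of valuations and posted prices, and lie in a known interval of width $s\le 1/100$. Their distribution is known only through $n$ offline records, of which an adversary alters at most $h$ in expectation. We prove that the minimax regret over $T$ periods is, up to logarithmic factors,
$$T^{2/3}+\sqrt s\,T^{3/4}+sT\left(n^{-1/2}+h/n\right).$$
Our policy needs neither the value of $h$ nor any regularity of the pollution distribution. The critical pollution level is $s=T^{-1/6}$. Above it, the classical rate $T^{2/3}$ is unattainable in the worst case, even if the pollution distribution is known. For a fixed known distribution, the regret exponent always lies in $[2/3,3/4]$, and every value in this interval occurs. A two-valued coupon gives $3/4$, while every infinitely smooth density gives $2/3$.

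## 1 INTRODUCTION

Models of online pricing usually assume that the buyer pays the price chosen by the decision maker. This can fail when a product is sold through an intermediary. A platform may apply coupons or rebates at the seller's expense, report the units sold every day, and settle the payments only after the season. The decision maker then observes demand but not revenue.

Wang et al. [2023] study a linear demand model with known slope and polluted offline data. They find the pollution level at which the data become harmful, and the best weight to give such data. Their paper ends by proposing a further scenario, in which the online prices are polluted and the polluted prices are hidden. We determine the minimax regret in this scenario, up to logarithmic factors, for bounded independent pollution and without a parametric model of demand.

The difficulty is a selection effect. A buyer who receives a larger discount is more likely to buy. The average discount among sales therefore depends on the unknown valuation distribution, and repeating one price does not reveal its revenue. One could try to recover the valuation distribution by deconvolution, but this can be extremely slow when the pollution is smooth.

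Let $s$ be the width of the pollution. We obtain three results in the model of Section 2.

First, suppose the decision maker knows only the mean of the pollution, and valuations are identically distributed. Treating the pollution as a constant gives regret $\mathcal O(T^{2/3}+s^2T)$, and this order cannot be improved in the worst case.

Second, suppose the decision maker holds $n$ offline records of the pollution, of which $h$ may be false. Our main theorem shows that the minimax regret is
$$T^{2/3}+\sqrt s\,T^{3/4}+sT\left(n^{-1/2}+h/n\right)$$
up to logarithmic factors. The three terms are the costs of unknown demand, of hidden prices, and of imperfect offline data. The upper bound holds uniformly over all pollution distributions of width $s$, however ill-posed their deconvolution problems are.

Third, for a fixed known pollution distribution, the possible regret exponents are exactly the numbers in $[2/3,3/4]$. Smooth distributions, which are the hardest to deconvolve, have the smallest exponent.

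Section 2 gives the model. Section 3 measures the loss caused by not knowing the pollution distribution. Section 4 constructs the policy and proves the main theorem. Section 5 treats fixed distributions, and Section 6 lists what remains open.

### 1.1 Related Literature

Without pollution, Kleinberg and Leighton [2003] show that pricing against arbitrary valuations has regret of order $T^{2/3}$, up to logarithms. Bu et al. [2020] study pricing with clean offline data. Biased offline data are treated by Wang et al. [2023], by Cheung and Lyu [2024] for bandits, and by Zhang et al. [2025] for contextual pricing. Kalupahana et al. [2026] study corrupted sale feedback. In the pricing models above, the decision maker knows the price that the buyer faces. Our pollution is a Berkson error in the price. Blundell et al. [2022] study such errors in offline demand estimation.

Our policy combines Exp3 [Auer et al., 2002] with uniform exploration that estimates an integral of the demand curve. Cesa-Bianchi et al. [2025] use this combination for welfare maximization. Our $T^{3/4}$ lower bound uses many good actions, each of which can be evaluated only through its own costly actions. This mechanism appears in bilateral trade [Cesa-Bianchi et al., 2023].

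The correction for the selection effect is a generalized Tweedie identity. Raphan and Simoncelli [2011] express such identities through the logarithmic derivative of the noise characteristic function, and Torres [2026] develops a general theory of them. We also borrow two devices from deconvolution: a ridge term [Hall and Meister, 2007] and inversion at complex frequencies [Belomestny and Goldenshluger, 2021]. Our problem requires a variance bound that holds for every bounded noise distribution, including an empirical one, with the right dependence on $s$. We obtain it from the classical Caccioppoli inequality.

## 2 SETUP

Throughout, $T\ge3$ and $0<s\le1/100$. The letters $c,C$ denote positive constants that may change between lines. They are absolute unless stated otherwise. We use two standard facts.

1. Total variation distance is at most $\sqrt{\mathrm{KL}/2}$. The KL divergence from Bernoulli$(x)$ to Bernoulli$(y)$ is at most $(x-y)^2/[y(1-y)]$.

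2. Let $q_t(i)\propto\exp[-\lambda\sum_{t'<t}x_{t'}(i)]$ be probability vectors on $K$ points, where $\lambda>0$ and $\lambda x_t(i)\ge-1$. For every $i$,
$$\sum_t\langle q_t,x_t\rangle-\sum_tx_t(i)\le\frac{\log K}{\lambda}+\lambda\sum_t\langle q_t,x_t^2\rangle .\tag{1}$$
This is the exponential weights inequality.

### 2.1 Basic Setting

At period $t$, the decision maker posts a price $p_t\in[1/2,5/2]$. The buyer faces the polluted price $p_t-\xi_t$. The terms $\xi_t$ are i.i.d. with distribution $\mu$ on $[0,s]$, and $\xi_t$ is independent of $p_t$ and the past. Additive pollution in any other known interval of width $s$ takes this form after shifting the posted price by a constant.

The buyers' valuations $v_1,\dots,v_T\in[1,2]$ are independent of each other and of the pollution. Their distributions are unknown and fixed in advance. This covers both i.i.d. valuations and arbitrary deterministic sequences. All our lower bounds use i.i.d. valuations.

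Write $Y_t=v_t+\xi_t$. The decision maker observes only
$$D_t=\mathbf 1\{p_t-\xi_t\le v_t\}=\mathbf 1\{Y_t\ge p_t\}.$$
The expected revenue of price $p$ is
$$r_t(p)=\mathbb E\big[(p-\xi_t)\mathbf 1\{Y_t\ge p\}\big].$$
The regret of a possibly randomized policy is
$$R=\sup_p\sum_{t=1}^Tr_t(p)-\mathbb E\sum_{t=1}^Tr_t(p_t).$$
The decision maker knows $T$ and $s$.

Let $r=T^{-1}\sum_tr_t$ and $r^*=\sup_pr(p)$. We call $\Delta(p)=r^*-r(p)$ the *gap* of $p$. We write $(v,\xi,Y)$ for $(v_t,\xi_t,Y_t)$ at a uniformly random period. For i.i.d. valuations, $R=\mathbb E\sum_t\Delta(p_t)$.

### 2.2 Offline Data Pollution

The offline data are $n\ge1$ independent draws from $\mu$, for example from an audit of prices displayed in an earlier season. A polluter inspects them and replaces some by other values in $[0,s]$. The expected number of replacements is at most $h\in[0,n]$. The resulting records are independent of the online valuations and pollution terms. Put
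$$\kappa=n^{-1/2}+h/n .$$
We also allow the case in which $\mu$ is revealed, and then set $\kappa=0$.

The minimax regret $R^*$ is the infimum over policies of the supremum of $R$ over $\mu$, the valuation distributions and the polluter.

### 2.3 Basic Lemmas

The first lemma says that few buyers narrowly refuse a nearly optimal price.

**Lemma 1.** *For $3/4\le p'\le p\le5/2$,*
$$r(p')\ge r(p)-(p-p')+\tfrac12\mathbb P(p'\le Y<p).\tag{2}$$
*Consequently, for every price $p$ and $0\le w\le1/4$,*
$$\mathbb P(p-w\le Y<p)\le2[\Delta(p)+w].\tag{3}$$

*Proof.* We have
$$r(p')-r(p)=-(p-p')\mathbb P(Y\ge p)+\mathbb E[(p'-\xi)\mathbf 1\{p'\le Y<p\}],$$
and $p'-\xi\ge1/2$. This gives (2). The left side of (3) is zero for $p\le1$. For $p>1$, apply (2) with $p'=p-w$. □

If the paid price were observed, (2) would let us run Exp3 on a grid and obtain regret $T^{2/3}$, up to logarithms, for every $\mu$. Any larger exponent is therefore caused by hiding the price.

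For lower bounds we use the following instances. A *base* is a $\frac18$-Lipschitz function $\psi$ that vanishes outside $[1.1,1.9]$. It defines i.i.d. valuations by
$$\mathbb P(v\ge x)=\frac{1+\psi(x)}{x},\qquad 1\le x\le2 .$$
A *perturbation* is a $\frac1{24}$-Lipschitz function $f$ that vanishes outside $[1.1,1.9]$ and is added to this survival function. The sum has the form $(1+\tilde\psi)/x$, where $\tilde\psi=\psi+xf$ is $\frac14$-Lipschitz and $|\tilde\psi|\le0.1$. It is therefore decreasing, and defines a valid distribution.

Define $\mathcal Af(p)=\mathbb Ef(p-\xi)$. The base revenue equals $1+\mathcal A\psi(p)$ on $[1.01,2]$ and is at most $1$ elsewhere. The perturbation changes the sale probability by $\mathcal Af$ and the revenue by $\mathcal A(xf)$.

**Lemma 2.** *Fix $\mu$, a base with gap $\Delta$, and a random perturbation $f$. Let $\Delta_f$ be the gap of the perturbed instance. Suppose that for every price $p$,*
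$$\mathbb P_f[\Delta_f(p)<\epsilon]\le\frac12,\qquad \mathbb E_f[\mathcal Af(p)^2]\le\alpha\Delta(p)+\frac1{250T}.$$
*Then every policy, even one that knows $\mu$, has regret at least $\min\{1/(250\alpha),\,T\epsilon/4\}$ on one of these instances.*

*Proof.* The function $\mathcal Af$ vanishes outside $[1.1,1.91]$. On this interval all sale probabilities lie in $[1/2,1/1.09]$. Thus a period at price $p$ contributes at most $14\,\mathcal Af(p)^2$ to the KL divergence.

Suppose the regret on the base is below $1/(250\alpha)$. By the chain rule, the KL divergence from the base history to the perturbed history is at most $28/250<1/8$ on average over $f$. The average total variation distance is then at most $1/4$.

Let $N_f\le T$ count the periods with $\Delta_f(p_t)\ge\epsilon$. Under the base, the expectation of $N_f$, averaged over $f$, is at least $T/2$. Under the perturbed instances this average is therefore at least $T/4$. □

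As a first application we recover the classical bound of Kleinberg and Leighton [2003].

**Lemma 3.** *If $\xi$ is constant, every policy has worst-case regret at least $cT^{2/3}$.*

*Proof.* Take $\psi=0$. Split $[1.1,1.9]$ into $J=\lceil T^{1/3}\rceil\ge2$ equal intervals. Let $f$ be the tent of height $1/(60J)$ on a uniformly chosen interval. The optimal revenue is at least $1+1/(60J)$, while a price with $f(p-\xi)=0$ earns at most $1$. Each price has $f(p-\xi)\ne0$ with probability at most $1/J$, so $\mathbb E_f[\mathcal Af(p)^2]\le1/(3600J^3)$. Apply Lemma 2 with $\alpha=0$ and $\epsilon=1/(60J)$. □

## 3 CASES WHEN DECISION MAKER DOES NOT KNOW THE DISTRIBUTION OF PRICE POLLUTION

Consider first a decision maker who treats $\xi$ as the constant $m=\mathbb E\xi$. After the shift in Section 2.1, this describes someone who is unaware of a mean-zero pollution.

**Proposition 1.** *Suppose valuations are i.i.d., there are no offline data, and $m$ is known. A policy that treats $\xi$ as the constant $m$ attains regret at most $C(T^{2/3}+s^2T)$. For $m=s/2$, every policy has worst-case regret at least $c(T^{2/3}+s^2T)$.*

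*Proof.* Let $\check r(p)=(p-m)\mathbb P(Y\ge p)$ be the nominal revenue, and let $\check\Delta$ be its gap. By independence, $\mathbb E[(\xi-m)\mathbf 1\{v\ge p-s\}]=0$. Hence
$$r(p)-\check r(p)=\mathbb E[(\xi-m)\mathbf 1\{v\ge p-s,\ Y<p\}].$$
Since $Y\ge v$, inequality (3) gives $|r(p)-\check r(p)|\le2s\Delta(p)+2s^2$. It follows that
$$\check\Delta(p)\ge(1-2s)\Delta(p)-4s^2.$$

The nominal reward $(p_t-m)D_t$ is observed, and rounding a price down by $x$ lowers $\check r$ by at most $x$. The MOSS policy has regret at most $C\sqrt{KT}$ on $K$ arms with bounded i.i.d. rewards [Audibert and Bubeck, 2009]. On a uniform grid of $\lceil T^{1/3}\rceil$ prices, its nominal regret is thus at most $CT^{2/3}$. This proves the upper bound.

For the lower bound, Lemma 3 supplies the term $T^{2/3}$. Put $\theta=s^2/100$. Let $U\in[1.2,1.8]$ have survival function $d$, where
$$x\,d(x)=1.2+\theta(x-1.2),\qquad1.2\le x\le1.8 .$$
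In instance 1, $v=U$ and $\xi$ is uniform on $\{0,s\}$. In instance 2, $\xi=s/2$ and $v=U\pm s/2$ with an independent fair sign. The distribution of $Y$ is the same in both, so the posted prices have the same distribution. The revenues are
$$r^{(1)}(p)=\tfrac12[p\,d(p)+(p-s)d(p-s)],\qquad r^{(2)}(p)=r^{(1)}(p)+\tfrac s4[d(p-s)-d(p)].$$

The function $r^{(1)}$ has slope at least $\theta$ up to $p=1.8$. So every $p\le1.5$ has gap at least $0.3\theta$ in instance 1.

On $[1.3,1.8]$,
$$r^{(2)}(p)=r^{(1)}(p)+\frac{0.3(1-\theta)s^2}{p(p-s)}$$
has slope at most $\theta-0.1s^2=-9\theta$. For $p>1.8$ we have $r^{(2)}(p)<1$, while $r^{(2)}(1.3)>1.2$. So every $p>1.5$ has gap at least $0.3\theta$ in instance 2. The two regrets add up to at least $0.3\theta T$. □

The next proposition limits what finitely many, partly false, offline records can achieve.

**Proposition 2.** *$R^*\ge c\,sT\kappa$.*

*Proof.* Let $\theta=\frac1{20}\max\{n^{-1/2},h/n\}$. Let $\mu_\pm$ put mass $\frac12\pm\theta$ at $s$ and the rest at $0$. Let $U$ equal $3/2$ with probability $\rho=(2-s)/(3-s)\le2/3$, and $1$ otherwise.

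In instance $\pm$, take $\xi\sim\mu_\pm$ and $v=U+\xi'$, where $\xi'\sim\mu_\mp$ is independent. Then $Y=U+\xi+\xi'$ has the same distribution in both instances. Also $\mathbb P(\xi+\xi'=0)\ge0.24$.

The revenue is increasing on $[0.5,1]$ and on $(1.02,1.5]$. It is at most $1.02\times0.92<0.94$ on $(1,1.02]$, and at most $1.51\times0.76\rho<0.77$ above $1.5$. The two candidate prices earn
$$r(1)=1-\tfrac s2\mp s\theta,\qquad r(3/2)=1-\tfrac s2\mp\rho s\theta,$$
and both values exceed $0.99$. Thus every $p\le1.02$ has gap at least $s\theta/3$ in instance $+$. Every $p>1.02$ has gap at least $s\theta/3$ in instance $-$.

If $h/n\ge n^{-1/2}$, the polluter flips each record that shows the more likely value, with probability $\theta/(\frac12+\theta)$. This changes $n\theta\le h$ records in expectation, and makes the records fair coin flips in both instances. Otherwise the polluter does nothing, and the KL divergence between the two offline samples is at most $17n\theta^2<0.05$.

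In either case the complete histories are within total variation distance $1/2$. The two regrets add up to at least $Ts\theta/6$. □

The two instances have the same sale probability at every posted price. So no amount of offline data on posted prices and sales can replace the records of the pollution.

## 4 CASES WHEN DECISION MAKER KNOWS OR ESTIMATES THE DISTRIBUTION OF PRICE POLLUTION

### 4.1 The Cost of a Hidden Coupon

Let $\tau$ equal $1$ on $[1.2,1.8]$, vanish outside $[1.1,1.9]$, and be linear in between. Let
$$\psi_1(x)=\tfrac1{16}\min\{0.05,\ (0.2-|x-1.5|)_+\}.$$
Under the base $\psi_1$, all prices in $[1.36,1.65]$ are optimal and earn $1+1/320$. Prices outside $[1.3,1.71]$ earn at most $1$.

**Proposition 3.** *Let $\xi$ be uniform on $\{0,s\}$, with $s\ge T^{-1/6}$. Every policy, even one that knows this distribution, has worst-case regret at least $c\sqrt s\,T^{3/4}$.*

*Proof.* Use the base $\psi_1$. Split $[0,s]$ into $J\ge2$ equal intervals. On $[0,s]$, let $b_j$ be the tent of height $s/(2J)$ supported on the $j$-th interval. Extend it to $\mathbb R$ by $b_j(x+s)=-b_j(x)$. At each point, at most one $b_j$ is nonzero.

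Take $f=\tau b_j/30$ with $j$ uniform. This is a valid perturbation, and
$$\mathcal Af(p)=\frac{b_j(p)}{60}[\tau(p)-\tau(p-s)],\qquad \mathcal A(xf)(p)=\frac{b_j(p)}{60}[p\tau(p)-(p-s)\tau(p-s)].$$

The first expression vanishes on $[1.21,1.8]$. Elsewhere its size is at most $s^2/(12J)$, and the base gap is at least $1/320$. Hence
$$\mathbb E_f[\mathcal Af(p)^2]\le3s^4J^{-3}\Delta(p).$$

The second expression equals $s\,b_j(p)/60$ on $[1.36,1.65]$. So the optimal revenue rises by at least $\epsilon=s^2/(120J)$. The revenue of a price with $b_j(p)=0$ is unchanged, so $\mathbb P_f[\Delta_f(p)<\epsilon]\le1/J$.

Lemma 2 gives regret at least $c\min\{J^3/s^4,\,Ts^2/J\}$. Choose $J=\lceil2(Ts^6)^{1/4}\rceil$. □

In this construction, the revenue of the good prices changes while their sale probabilities stay the same. Only bad prices reveal which good price is best.

### 4.2 The Policy

Fix a bandwidth $w\in[1/(4T),1/4]$. Let $\varphi$ be a smooth function that vanishes outside $[-w,3]$ and equals $1$ on $[0,2]$. On $[-w,0]$ it is a fixed smooth increasing step, rescaled to width $w$. On $[2,3]$ it is a fixed smooth decreasing step. Define
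$$\tilde r_t(p)=p\,\mathbb P(Y_t\ge p)-\mathbb E[\xi_t\varphi(Y_t-p)].$$
This underestimates the revenue:
$$0\le r_t(p)-\tilde r_t(p)\le s\,\mathbb P(p-w\le Y_t<p).\tag{4}$$

The last term of $\tilde r_t$ involves the hidden $\xi_t$. We replace it by a function of $Y_t$ alone. For a real $Q\in C^1[-2,2]$, put
$$\|Q\|^2=\int_{-2}^2(Q^2+Q'^2),\qquad\beta(Q)=\sup_{|u|\le3/2}\Big|\mathbb E_{\xi\sim\mu}\big[\xi\varphi(u+\xi)-Q(u+\xi)\big]\Big| .$$

Given $Q$ and a number $B\ge\max\{1,\|Q\|^2\}$, set
$$\gamma=(B\log T/T)^{1/3},\qquad K=\lceil1/\gamma\rceil,\qquad\lambda=\gamma^2/B.$$
If $\gamma>1/2$, the policy posts any fixed price. Otherwise it keeps weights $q_t$ on the grid $\mathcal G=\{1+3j/(2K):0\le j<K\}$, starting from uniform weights. At period $t$ it proceeds as follows.

1. With probability $\gamma$ it *explores*, drawing $p_t$ uniformly from $[1/2,5/2]$. Otherwise it *exploits*, drawing $p_t$ from $q_t$.

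2. For each $p\in\mathcal G$, it computes
$$Z_t(p)=\frac{\mathbf 1\{\text{exploit},\,p_t=p\}}{(1-\gamma)q_t(p)}(3-pD_t),$$
$$X_t(p)=Q(\tfrac12-p)+\frac{2\cdot\mathbf 1\{\text{explore}\}}{\gamma}Q'(p_t-p)D_t .$$

3. It clips $X_t(p)$ to $[-1/\lambda,1/\lambda]$, obtaining $\bar X_t(p)$, and sets
$$q_{t+1}(p)\propto q_t(p)\exp\{-\lambda[Z_t(p)+\bar X_t(p)]\}.$$

**Proposition 4.** *For all valuation distributions, this policy satisfies*
$$R\le CT^{2/3}(B\log T)^{1/3}+2swT+2T\beta(Q).$$

*Proof.* Since $0\le r_t\le2$, we may assume $\gamma\le1/2$. Let $\mathbb E_t$ denote expectation given the past. We have
$$Q(Y_t-p)=Q(\tfrac12-p)+\int_{1/2}^{5/2}Q'(x-p)\mathbf 1\{Y_t\ge x\}\,\mathrm dx,$$
so $\mathbb E_tX_t(p)=\mathbb EQ(Y_t-p)$. Also $\mathbb E_tZ_t(p)=3-p\,\mathbb P(Y_t\ge p)$. Conditioning on $u=v_t-p$ gives
$$\big|\mathbb E_t[Z_t(p)+X_t(p)]-3+\tilde r_t(p)\big|\le\beta(Q).$$

Since $\sup Q^2\le C\|Q\|^2$, we have $\mathbb E_tX_t(p)^2\le CB/\gamma$. Clipping changes the mean by at most $\lambda\mathbb E_tX_t(p)^2$. Moreover $Z_t\ge0$ and $\mathbb E_t\langle q_t,Z_t^2\rangle\le18K$. Apply (1) to $Z_t+\bar X_t$ and take expectations. For every $p_0\in\mathcal G$,
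$$\sum_t\tilde r_t(p_0)-\mathbb E\sum_t\langle q_t,\tilde r_t\rangle\le\frac{\log K}\lambda+C\lambda T\Big(K+\frac B\gamma\Big)+2T\beta(Q)\le C\gamma T+2T\beta(Q).$$

The function $r$ increases on $[1/2,1]$. So (2) provides $p_0\in\mathcal G$ with $\Delta(p_0)\le2/K$. By (3) and (4),
$$\sum_t\tilde r_t(p_0)\ge Tr^*-\frac{2T}K-2sT\Big(w+\frac2K\Big).$$
Finally, (4) gives $\mathbb E_tr_t(p_t)\ge\langle q_t,\tilde r_t\rangle-2\gamma$. Combining the last three inequalities proves the claim. □

### 4.3 The Correction Function

It remains to find $Q$ with small norm and small bias. For complex $z$, let $M(z)=\mathbb Ee^{iz\xi}$. Formally, zero bias requires multiplying the Fourier transform of $\varphi$ by $-iM'/M$. However, $M$ may have many zeros and may decay very quickly. We use instead
$$L=\frac{M'\overline M}{|M|^2+T^{-2}},$$
and average over the strip $S=\{0\le\operatorname{Im}z\le1\}$.

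For $j\in\mathbb Z$, let
$$S_j=\{z\in S:|\operatorname{Re}z-j/s|\le1/(2s)\}.$$
Let $\mathbb D_j(a)$ be the disc with center $j/s$ and radius $a/s$, so that $S_j\subset\mathbb D_j(1)$. Double integrals are with respect to area.

**Lemma 4.** *For every distribution on $[0,s]$ and every $j$,*
$$\iint_{S_j}|L|^2\le C\log^2T,\qquad\iint_{S_j}|M'-LM|^2\le\frac{C\log T}{T^2},\qquad\iint_{S_j}|L|\le C\log T\log\frac1s .$$

*Proof.* Let $V=\log(1+T^2|M|^2)$. On $\mathbb D_j(2)$ we have $|M|\le e^2$, and so $0\le V\le\Lambda:=C\log T$. Write $\partial,\bar\partial$ for the complex derivatives and $\nabla^2=4\partial\bar\partial$ for the Laplacian. Since $M$ is entire, $\partial V=L$. Therefore
$$|\nabla V|=2|L|,\qquad\nabla^2V=4\bar\partial L=\frac{4T^{-2}|M'|^2}{(|M|^2+T^{-2})^2}=4T^2|M'-LM|^2 .$$

Let $\chi$ be a smooth cutoff that equals $1$ on $\mathbb D_j(1)$ and is supported in $\mathbb D_j(2)$. We obtain it by translating and dilating a fixed function. In two dimensions, $\|\nabla\chi\|_2$ and $\|\nabla^2(\chi^2)\|_1$ are invariant under dilation, so they are absolute constants.

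Integration by parts gives
$$0\le\iint\chi^2V\,\nabla^2V=-\iint\chi^2|\nabla V|^2-2\iint\chi V\,\nabla\chi\cdot\nabla V .$$
By Cauchy–Schwarz, $\|\chi\nabla V\|_2\le2\Lambda\|\nabla\chi\|_2$. This is the first bound. The second follows from
$$\iint\chi^2\,\nabla^2V=\iint V\,\nabla^2(\chi^2)\le C\Lambda .$$

These two estimates also give
$$\|\bar\partial(\chi^2L)\|_1\le\tfrac14\iint\chi^2\,\nabla^2V+2\|\bar\partial\chi\|_2\|\chi L\|_2\le C\Lambda .$$
By the Cauchy–Pompeiu formula, $\chi^2L$ is the convolution of $\bar\partial(\chi^2L)$ with $1/(\pi z)$. The rectangle $S_j$ has sides $1$ and $1/s$. Hence the integral of $|z-\zeta|^{-1}$ over $z\in S_j$ is at most $C\log(1/s)$, for every $\zeta$. Fubini's theorem gives the third bound. □

Let $\Phi(z)=\int e^{-izy}\varphi(y)\,\mathrm dy$. Integrating by parts zero, one and three times gives
$$|\Phi(z)|\le C(1+|z|)^{-1}(1+w|z|)^{-2},\qquad z\in S.\tag{5}$$

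Let $\hat M$ and $\hat L$ be the functions $M$ and $L$ of the empirical distribution of the received offline records. If $\mu$ is known, take $\hat M=M$ and $\hat L=L$. Define
$$Q(y)=\operatorname{Re}\frac1{2\pi i}\iint_S\Phi(z)\hat L(z)e^{izy}.\tag{6}$$
On $S$ we have $|\hat L|\le T|\hat M'|/2\le sT$. So (5) shows that $Q$ is continuously differentiable.

**Lemma 5.** *For every value of the offline records,*
$$\|Q\|^2\le C\iint_S(1+|z|^2)|\Phi|^2|\hat L|^2\le C\Big(1+\frac sw\Big)\log^2T.\tag{7}$$
*In expectation over the records,*
$$\mathbb E\beta(Q)\le C\big(T^{-1}\log^2T+s\kappa\log^3T\big).\tag{8}$$

*Proof.* For the first inequality in (7), apply Jensen's inequality in $\operatorname{Im}z$, and then Plancherel's identity on each horizontal line. The factor $e^{-y\operatorname{Im}z}$ is bounded for $|y|\le2$.

Put $a_j=(1+w|j|/s)^{-2}$ and $b_j=a_j/(1+|j|)$. Then
$$\sum_ja_j^2\le C(1+s/w),\qquad\sum_jb_j\le C\log T .$$
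On $S_j$ we have $|z|\ge|j|/(2s)$, so (5) gives $|\Phi|\le Ca_j/(1+|z|)$. The first bound of Lemma 4, applied to the empirical distribution, now proves (7). The same estimate of $\Phi$ gives
$$\Big(\iint_{S_j}|\Phi|^2\Big)^{1/2}\le Cb_j,\qquad\iint_{S_j}|\Phi|\le Cb_j\log\frac1s .\tag{9}$$

We turn to the bias. Fourier inversion on each horizontal line gives $\varphi(y)=(2\pi)^{-1}\iint_S\Phi e^{izy}$. Since $\mathbb E[\xi e^{iz\xi}]=-iM'(z)$,
$$\mathbb E_{\xi\sim\mu}[\xi\varphi(u+\xi)-Q(u+\xi)]=\operatorname{Re}\frac1{2\pi i}\iint_S\Phi\,(M'-\hat LM)\,e^{izu}.$$
Therefore
$$\beta(Q)\le C\iint_S|\Phi|\Big(|\hat M'-\hat L\hat M|+|M'-\hat M'|+|\hat L|\,|M-\hat M|\Big).\tag{10}$$
By (9), Cauchy–Schwarz and the second bound of Lemma 4, the first term contributes at most $CT^{-1}\log^{3/2}T$.

Let $\kappa_j=\sup_{\mathbb D_j(2)}|M-\hat M|$. Cauchy's estimate gives $|M'-\hat M'|\le s\kappa_j$ on $\mathbb D_j(1)$. We also have
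$$|\Phi|\,|M-\hat M|\le Cs\kappa_jb_j\quad\text{on }S_j .$$
For $j\ne0$, this follows from $|z|\ge|j|/(2s)$. For $j=0$, it follows from $M(0)=\hat M(0)$, which gives $|M-\hat M|\le s\kappa_0|z|$. By (9) and the third bound of Lemma 4, the last two terms of (10) contribute at most
$$Cs\log\frac1s\,\log T\sum_jb_j\kappa_j .$$

It remains to bound $\mathbb E\kappa_j$. Let $M_0$ be the empirical transform of the records before the polluter acts. On $\mathbb D_j(3)$ we have $|e^{iz\xi}|\le e^3$. Hence $\mathbb E|M(z)-M_0(z)|^2\le e^6/n$ there. The sub-mean value inequality gives
$$\mathbb E\sup_{\mathbb D_j(2)}|M-M_0|^2\le\frac{s^2}\pi\iint_{\mathbb D_j(3)}\mathbb E|M-M_0|^2\le\frac Cn .$$
Each replaced record changes the transform on $\mathbb D_j(2)$ by at most $2e^2/n$. Thus $\mathbb E\kappa_j\le C\kappa$.

Now (8) follows from $\kappa\le2$ and $s\log(1/s)\le s\log T+1/T$. □

### 4.4 The Minimax Regret

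**Theorem 1.** *In the setting of Section 2, with $\kappa=n^{-1/2}+h/n$,*
$$c\big(T^{2/3}+\sqrt s\,T^{3/4}+sT\kappa\big)\le R^*\le C\big[(T^{2/3}+\sqrt s\,T^{3/4})\log T+sT\kappa\log^3T\big].$$
*The upper bound is attained without knowing $h$. The lower bound holds even if $h$ is known and valuations are i.i.d. If $\mu$ is revealed, both bounds hold with $\kappa=0$.*

*Proof.* Lemma 3 and Proposition 2 give the first and third terms of the lower bound. Proposition 3 gives the second term when $s\ge T^{-1/6}$. For smaller $s$, the second term is at most the first. Lemma 3 and Proposition 3 apply in the presence of offline data, because a policy that knows $\mu$ can simulate clean records.

For the upper bound, choose
$$w=\min\{1/4,\ s^{-1/2}T^{-1/4}\}.$$
Run the policy of Section 4.2 with $Q$ from (6) and $B=C(1+s/w)\log^2T$, as permitted by (7). Condition on the offline records, apply Proposition 4, and then use (8):
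$$R\le CT^{2/3}(1+s/w)^{1/3}\log T+2swT+C\log^2T+CsT\kappa\log^3T .$$
Finally, $swT\le\sqrt s\,T^{3/4}$ and $s/w\le4s+s^{3/2}T^{1/4}$. □

Proposition 1 and Theorem 1 have the same critical pollution level, $s=T^{-1/6}$. Below it, with i.i.d. valuations, correcting for the mean already gives the optimal order $T^{2/3}$. Above it, no policy retains this order in the worst case. Knowing the whole distribution then reduces the regret from $s^2T$ to $\sqrt s\,T^{3/4}$, up to a logarithm.

The theorem also gives critical levels for the offline data. For $s\ge T^{-1/6}$, and up to logarithms, the records are as good as knowing $\mu$ exactly when
$$n\gtrsim s\sqrt T\qquad\text{and}\qquad h/n\lesssim s^{-1/2}T^{-1/4}.$$

## 5 CASES WHEN THE DISTRIBUTION OF PRICE POLLUTION IS FIXED AND KNOWN

Let $R^*_\mu(T)$ be the minimax regret when $\mu$ is a fixed known distribution on $[0,s]$. In this section, constants may depend on $\mu$ and $s$.

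**Theorem 2.** *(a) For every $\mu$,*
$$cT^{2/3}\le R^*_\mu(T)\le CT^{3/4}\log T.$$

*(b) For every $\vartheta\in[2/3,3/4]$, there is a distribution $\mu$ such that, for all large $T$,*
$$cT^{\vartheta}\le R^*_\mu(T)\le CT^{\vartheta}\log T.$$

*(c) If $\mu$ has a density that is infinitely differentiable on $\mathbb R$, then $R^*_\mu(T)=T^{2/3+o(1)}$.*

*Proof of (a).* The upper bound follows from Theorem 1. By Lemma 3, we may assume that $\xi$ has variance $\sigma^2>0$. Let $m=\mathbb E\xi$, $x_1=1.3$ and $x_2=1.7$. Use the base
$$\psi(x)=\tfrac12\sum_{i=1}^2\big(0.01-(x-x_i)^2\big)_+ .$$
Put $y_i=p-m-x_i$, and call $\{|y_i|\le0.09\}$ window $i$. In window $i$ the revenue is $1+\frac12(0.01-\sigma^2-y_i^2)$, and the gap is $y_i^2/2$. Outside the windows the gap is at least $0.003$.

Let $f_0$ equal $x-x_1$ on $[1.2,1.4]$, vanish outside $[1.1,1.5]$, and be linear in between. In window 1,
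$$\mathcal Af_0=y_1,\qquad\mathcal A(xf_0)=\sigma^2+y_1(x_1+y_1).$$
In window 2 both expressions vanish. Elsewhere their sizes are at most $0.1$ and $0.2$.

Take $f=\pm\theta f_0$ with a fair sign, where $\theta=\sigma^2T^{-1/3}/2$. Then $\mathcal Af(p)^2\le4\theta^2\Delta(p)$ for all $p$. Let $r^*$ be the optimal base revenue.

With the plus sign, the optimum is at least $r^*+\theta\sigma^2$, and prices outside window 1 earn at most $r^*$. With the minus sign, the optimum is at least $r^*$, and prices in window 1 earn at most
$$r^*-\tfrac12y_1^2-\theta\sigma^2+1.4\,\theta|y_1|\le r^*-\theta\sigma^2+\theta^2\le r^*-\tfrac12\theta\sigma^2 .$$
Apply Lemma 2 with $\epsilon=\theta\sigma^2/2$ and $\alpha=4\theta^2$. □

*Proof of (b).* For $\vartheta=3/4$, use the coupon of Proposition 3. For $\vartheta=2/3$, use $\xi=0$, with Lemma 3 and with $Q=0$ in Proposition 4. Otherwise write
$$\vartheta=\frac{3-\delta}{4-\delta},\qquad0<\delta<1 .$$
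Let $F\subset[2s/3,s]$ be the Cantor set obtained by repeatedly keeping the two end subintervals of relative length $2^{-1/\delta}$. Let $\omega$ give equal mass to all intervals of each generation. Counting the intervals at each scale shows that
$$\omega(I)\le C|I|^\delta\ \text{ for every interval }I,\qquad|F+[-w,w]|\le Cw^{1-\delta}\ \text{ for }w\le1.\tag{11}$$
Let $\xi=0$ with probability $2/3$, and otherwise draw $\xi$ from $\omega$.

*Upper bound.* On $S$ we have $|M|\ge1/3$. Hence
$$|L|\le3|M'|=\Big|\int ye^{izy}\,\omega(\mathrm dy)\Big| .$$
The product $iz\Phi(z)\int ye^{izy}\omega(\mathrm dy)$ is the Fourier transform of
$$u\mapsto\int y\,\varphi'(u+y)\,\omega(\mathrm dy).$$
This function is supported in $[-1,3]$. Its $L^1$ norm is at most $C$, and by (11) its supremum norm is at most $Cw^{\delta-1}$. Plancherel's identity gives $\iint_S|z\Phi L|^2\le Cw^{\delta-1}$. Also $\iint_S|\Phi L|^2\le C$.

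By (7), $\|Q\|^2\le Cw^{\delta-1}$. Proposition 4 and (8), with $w=\frac14T^{-1/(4-\delta)}$, give the upper bound.

*Lower bound.* Let $\Omega f(x)=\int f(x-y)\,\omega(\mathrm dy)$. Then $\mathcal A=\frac23(1+\frac12\Omega)$ has the inverse
$$\mathcal A^{-1}=\tfrac32\sum_{k\ge0}(-\tfrac12\Omega)^k .$$
This operator increases Lipschitz constants and $L^1,L^2,L^\infty$ norms by a factor of at most $3$. If $f$ vanishes on a left half-line, so does $\mathcal A^{-1}f$. Thus, whenever a bounded $f$ vanishes on $(-\infty,1.2]$,
$$\mathcal A(\tau\mathcal A^{-1}f)(p)=f(p)\qquad\text{for }p\le1.8.\tag{12}$$

Let $I=[1.5,1.5+s/8]$ and $H(x)=(s/8-\operatorname{dist}(x,I))_+$. The support of $H$ is $I'=[1.5-s/8,1.5+s/4]$. Use the base
$$\psi=\psi_1+\tfrac1{100}\tau\mathcal A^{-1}H .$$
By (12), its revenue for $p\le1.8$ is that of $\psi_1$ plus $H(p)/100$. For $p>1.8$ its revenue is at most $1+3s/800$. So every price in $I$ is optimal, and every price outside $I'$ has gap at least $s/800$.

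Now take $w=T^{-1/(4-\delta)}$, with $T$ large enough that $w\le s/4$. Let
$$G(x)=(w-\operatorname{dist}(-x,F))_+ .$$
It is supported in $[-s-w,-2s/3+w]$. By (11), $\|G\|_1\le Cw^{2-\delta}$ and $\|G\|_2^2\le Cw^{3-\delta}$. Draw $a$ uniformly from $I$, and use the perturbation
$$f(x)=-\tfrac1{100}\tau(x)(\mathcal A^{-1}G)(x-a).$$

By (12), $\mathcal Af(p)=-G(p-a)/100=0$ for $p\in I'$. For any other $p$, averaging over $a$ gives $\mathbb E_f[\mathcal Af(p)^2]\le C\|G\|_2^2$. So the second condition of Lemma 2 holds with $\alpha=Cw^{3-\delta}$.

For $k\ge1$, the function $\Omega^kG$ vanishes on $(-\infty,-s/3-w]$, and hence on $-F$. Thus $\mathcal A^{-1}G=\frac32w$ on $-F$. The revenue at price $a$ rises by
$$\mathcal A(xf)(a)=a\,\mathcal Af(a)-\mathbb E[\xi f(a-\xi)]=\frac1{300}\int y\cdot\frac32w\ \omega(\mathrm dy)\ge\frac{sw}{300}.$$

Put $\epsilon=sw/600$. If $\Delta_f(p)<\epsilon$, then $\mathcal A(xf)(p)>\epsilon$. For each fixed $p$, averaging over $a$ gives $\mathbb E_f|\mathcal A(xf)(p)|\le C\|G\|_1$. By Markov's inequality,
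$$\mathbb P_f[\Delta_f(p)<\epsilon]\le Cw^{1-\delta}\le\tfrac12$$
for large $T$. Lemma 2 gives regret at least $c\min\{w^{\delta-3},Tw\}=cT^\vartheta$. □

*Proof of (c).* Fix $\varepsilon>0$ and take $w=1/(4T)$. By (5) and (7), $\|Q\|^2\le C\iint_S|L|^2$.

By Lemma 4, the rectangles $S_j$ with $|j|\le T^\varepsilon$ contribute at most $CT^\varepsilon\log^2T$. On the other rectangles, use $|L|\le T|M'|/2$. The density is smooth and compactly supported, so $M'$ decays faster than every power of $|z|$, uniformly on $S$. These rectangles therefore contribute at most a constant $C_\varepsilon$.

Proposition 4 and (8) give regret at most $C_\varepsilon T^{2/3+\varepsilon/3}\log T$. Part (a) gives the lower bound. □

## 6 Discussion

In the model studied here, hiding a known price pollution can raise the regret exponent from $2/3$ to $3/4$, but no further. The policy avoids the cost of deconvolution because it needs only the logarithmic derivative $M'/M$. After regularization, this is small on average even where $1/M$ is very large.

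Three questions remain. The bounds in Theorem 1 differ by logarithmic factors. Theorem 2 identifies all possible exponents, but does not compute the exponent of every distribution, and the uniform distribution is a natural next case. Finally, we do not treat unbounded pollution, or pollution that depends on the valuation or on the posted price.
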